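# The Largest Entries of High-Dimensional Sample Covariance and Correlation Matrices after Optimal Deletion of Observations

Claude

*Autonomous unpublished manuscript*

This paper asks how far the largest off-diagonal entry of a sample covariance or correlation matrix can be lowered by deleting observations after the data have been seen. The $p$ variables are independent and standardized, need not be identically distributed, and have uniformly bounded moments of some order $s>8$. The ratio of $p$ to the sample size $n$ has a positive finite limit. For $2<c^2<4-2/(s-1)$, the least number of deletions that brings the entry down to $c\sqrt{\log n/n}$ is asymptotic to an explicit constant times $n^{(6-c^2)/4}(\log n)^{-5/4}$. The upper end of this range cannot be raised. For subsamples containing a fixed fraction of the observations, we determine the optimum through its constant term. Over all subsamples, the minimum of $n$ times the squared largest correlation is $2\log n+(1+o(1))\log\log n$. All limits are in probability.

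## 1. Introduction

The largest off-diagonal entry $L_n$ of a sample correlation matrix is a standard statistic for testing independence in high dimensions. For i.i.d. entries with enough moments and $p$ proportional to $n$, Jiang [1] proved that $\sqrt{n/\log n}\,L_n\to2$ and that $nL_n^2-4\log p+\log\log p$ has a Gumbel limit. Later work sharpened the moment conditions [2, 3], allowed much larger $p$ [4, 5], and described the point process of large entries [6]. Ding [7] treated both covariances and correlations of variables with different distributions, assuming $30+\tau$ bounded moments.

One step in the proof of the strong law in [7] shows that a prescribed block of $O(n^{1-\varepsilon})$ consecutive observations does not affect the constant $2$. Is the same true of every set of that size, including one chosen after looking at the data? If not, how many observations must be discarded to reach a smaller constant, and how small can the constant become? We answer these questions under the assumptions of Section 2. With sufficiently many moments, $n^\alpha$ deletions, $1/2<\alpha<1$, lower the constant to exactly $\sqrt{6-4\alpha}$. For correlations, no subsample of any size gives a constant below $\sqrt2$.

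To our knowledge, these questions have not been studied. The closest statistical work is that of Broderick, Giordano and Meager [8], who rank observations by influence to assess the effect of dropping a few of them on smooth estimators. Here polynomially many entries must be controlled at once, which makes the problem one of discrepancy in the sense of Spencer [9]. Sharp thresholds for average-case discrepancy are known for the symmetric binary perceptron [10–12]. Li, Schramm and Zhou [13] showed that the capacity of the one-sided perceptron is asymptotic to $\log2/\Phi(\kappa)$ as its margin $\kappa$ tends to $-\infty$. Theorem 3 below exhibits the same balance between entropy and violated constraints. Those results concern independent constraints, with $n\to\infty$ at a fixed margin. Our $\binom p2$ constraints are built from only $p$ independent rows, and the margin grows with $n$.

The proofs borrow three ideas. Constraints are added successively, as in Talagrand [14] and Perkins and Xu [11]. Unused blocks of columns repair earlier violations, as in Kim and Roche [15]. The deletion probabilities in Theorem 1 are classical Riesz products. Section 2 states the results, and Section 3 contains the lemmas and proofs.

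## 2. Main Results

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent copies of $\mathbf x=(x_1,\dots,x_p)^T$, and let $X=(x_{il})$ be the $p\times n$ data matrix. For nonempty $S\subset[n]=\{1,\dots,n\}$, let $\omega_{ij}(S)$ and $\hat\rho_{ij}(S)$ be the sample covariance and correlation computed from the observations in $S$. The centering is at the subsample mean, and the divisor is $|S|$. Put

$$T(S)=\max_{i<j}|\omega_{ij}(S)|,\qquad L(S)=\max_{i<j}|\hat\rho_{ij}(S)|,$$

with $L(S)=1$ if some row is constant on $S$. The letter $M$ denotes either $T$ or $L$. We assume that

(i) $p/n\to y\in(0,\infty)$;

(ii) the components of $\mathbf x$ are independent, with laws that may depend on $i$ and $n$;

(iii) $Ex_i=0$, $Ex_i^2=1$, and $\sup_{i,n}E|x_i|^s<\infty$ for some $s>8$.

For $\sqrt2<c<2$, define

$$K_n(c)=\min\Big\{n-|S|:\ M(S)\le c\sqrt{\log n/n}\Big\},\qquad
k_n(c)=\frac{2y}{(2\pi)^{1/4}\sqrt{c^3(c^2-2)}}\;\frac{n^{(6-c^2)/4}}{(\log n)^{5/4}}.$$

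**Theorem 1.** Assume (i)–(iii) and let $\sqrt2<c<2$. Then $K_n(c)\le(1+o_P(1))k_n(c)$. If also $c^2<4-2/(s-1)$, then

$$K_n(c)/k_n(c)\to1\quad\text{in probability}.$$

Comparing $k_n(c)$ with $n^\alpha$ gives, for $\frac12+\frac1{2(s-1)}<\alpha<1$,

$$\sqrt{\frac n{\log n}}\ \min_{|S|\ge n-n^\alpha}M(S)\to\sqrt{6-4\alpha}\quad\text{in probability}.\tag{1}$$

The next theorem shows that the restriction on $c$ is needed.

**Theorem 2.** Assume (i), and let $s>8$ and $4-2/(s-1)<c^2<4$, with $c>0$. There are $\delta>0$ and a fixed symmetric law satisfying (iii) such that, for i.i.d. entries with this law,

$$P\big(K_n(c)\le n^{-\delta}k_n(c)\big)\to1.$$

Write $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

**Theorem 3.** Assume (i)–(iii) and let $m/n\to\theta\in(0,1)$. Then

$$m\min_{|S|=m}M(S)^2-2\log n+\log\log n\to2\log\frac{y^2}{2\sqrt\pi\,H(\theta)}\quad\text{in probability}.$$

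**Theorem 4.** Assume (i)–(iii). With the minimum taken over all nonempty $S\subset[n]$,

$$\frac{n\min_S L(S)^2-2\log n}{\log\log n}\to1\quad\text{in probability}.$$

**Remark 1.** Theorems 1 and 3 have different mechanisms. In Theorem 1, the amounts by which the standardized entries exceed the target form a vector $\xi$. The most useful observations each move these entries by about $\sqrt{2\log(n/k)/n}$ in the direction of $-\xi$. Thus $k\sqrt{2\log(n/k)}\approx\sqrt n\,\|\xi\|$. In Theorem 3, the expected number of violations in a fixed subsample is balanced against $\log\binom nm$. Optimization replaces the Gumbel limit by a constant.

**Remark 2.** Theorem 4 has no counterpart for $T$, which vanishes on a single observation. We do not treat the endpoint $c^2=4-2/(s-1)$, almost sure convergence, or the constant term in Theorem 4.

## 3. Proof of Main Results

We start with two known results. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices.

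**Lemma 1** (Zaitsev [16]; see (1.1) in [17]). Let $W$ be a sum of independent centered vectors in $\mathbb R^d$, each of norm at most $\tau$. For every $t>0$, there is a coupling with a centered Gaussian vector $W'$ of the same covariance such that

$$P(\|W-W'\|>t)\le C_d\exp\{-t/(C_d\tau)\}.$$

**Lemma 2** (Latała [18]). If a $p\times n$ matrix $X$ has independent centered entries with uniformly bounded fourth moments and $p\asymp n$, then $E\|X\|=O(\sqrt n)$.

Fix $a\in(0,1/20]$ with $s(1/4-a)>2$, and put $b=n^{1/4-a}$. With high probability, meaning with probability tending to one, no entry of $X$ exceeds $b$ in absolute value. Condition on this event and standardize each variable again. This preserves (ii) and (iii), leaves every $L(S)$ unchanged, and changes every $T(S)$ by a factor $1+O(1/n)$. All estimates below leave room for this factor. We therefore assume that $|x_{il}|\le2b$.

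Put

$$A_i(S)=\sum_{l\in S}x_{il},\qquad A_{ij}(S)=\sum_{l\in S}x_{il}x_{jl},\qquad Z_{ij}(S)=\frac{A_{ij}(S)}{\sqrt{|S|}},$$

so that

$$|S|\,\omega_{ij}(S)=A_{ij}(S)-A_i(S)A_j(S)/|S|.\tag{2}$$

We identify $e$ with a pair $i<j$ and define the vector of excesses over a level $v$ by

$$\xi_e(S,v)=\operatorname{sgn}(Z_e(S))\,(|Z_e(S)|-v)_+.$$

Let $G$ be standard normal, with density $\varphi$, and put $q(z)=P(|G|>z)$. Bernstein's inequality gives the following fact.

**(B)** Let $N\ge\lfloor n/\log^6n\rfloor$. A sum of independent centered terms bounded by $O(b^2)$, with total variance $O(N)$, is at most $\sqrt N\log n$ in absolute value, except with probability $O(n^{-A})$ for every $A$.

When $c\in(\sqrt2,2)$ is given, we write

$$u=c\sqrt{\log n},\qquad \mu=2-\frac{c^2}2,\qquad V=\frac{2p^2\varphi(u)}{u^3},\qquad \lambda_*=\sqrt{(1-\mu)\log n}.$$

Then $0<\mu<1$, $V=n^{\mu+o(1)}$, and

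$$k_n:=k_n(c)\sim\sqrt{nV}/\lambda_*=n^{(1+\mu)/2+o(1)}.\tag{3}$$

**Lemma 3.** Let $S$ be nonrandom, with $|S|\ge n/2$.

(a) For fixed $d$, uniformly over distinct pairs $e_1,\dots,e_d$ and $z_1,\dots,z_d\in[0,\log n]$,

$$P\big(|Z_{e_k}(S)|>z_k,\ 1\le k\le d\big)=(1+o(1))\prod_kq(z_k).$$

(b) Let $|v-u|\le1/\log n$ and $\xi=\xi(S,v)$. There are a constant $C_0$ and numbers $\ell_n=n^{\mu+o(1)}$ for which the following holds with high probability. We have $\|\xi\|^2=(1+o(1))V$ and $\max_e|\xi_e|\le\log n$. Moreover, the graph $\{e:|Z_e(S)|>u-2\}$ is a forest with at most $\ell_n$ edges, whose components have at most $C_0$ vertices.

*Proof.* The products $x_ix_j$ are orthonormal. Lemma 1 with $\tau=O(n^{-2a})$ and $t=n^{-a}$ therefore proves (a).

For (b), (B) gives $\max_e|Z_e|\le\log n$ with high probability. Put $Y_e=(\min(|Z_e|,\log n)-v)_+^2$. Integrating (a) gives

$$EY_e\sim4\varphi(u)/u^3,\qquad EY_eY_{e'}\sim EY_e\,EY_{e'}\quad(e\ne e').$$

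Since $Y_e\le\log^2n$, Chebyshev's inequality shows that $\sum_eY_e/V\to1$ in probability.

Next, $q(u-2)=n^{\mu-2+o(1)}$. By (a), the expected numbers of edges, trees on $d$ vertices, and cycles of length $d$ in the graph are respectively at most

$$n^{\mu+o(1)},\qquad n^{1-(d-1)(1-\mu)+o(1)},\qquad n^{-d(1-\mu)+o(1)}.$$

Take $C_0>1/(1-\mu)$ and apply Markov's inequality. □

**Lemma 4.** There is $c_0>0$ with the following property. If $\eta=(\eta_{ij})_{i<j}$ satisfies $\|\eta\|\le c_0$, then some $f:\mathbb R^p\to[0,1]$ satisfies

$$E[f(\mathbf x)x_ix_j]=\eta_{ij}\quad(i<j),\qquad E[f(\mathbf x)x_i]=0\quad(i\le p).$$

*Proof.* Consider $Q=\sum_jx_j(a_j+\sum_{i<j}a_{ij}x_i)$. Martingale differences satisfy $\|\sum d_j\|_4^2\le C\sum\|d_j\|_4^2$. Applying this twice gives $\|Q\|_4\le C\|Q\|_2$. Hence $\|Q\|_2\le C_1\|Q\|_1$ by Hölder's inequality.

The functional $Q\mapsto\sum a_{ij}\eta_{ij}$ thus has norm at most $C_1\|\eta\|$ on this subspace of $L^1$. By the Hahn–Banach theorem, it is represented by a function $g$ with $|g|\le C_1\|\eta\|$. Take $c_0=1/(2C_1)$ and $f=1/2+g$. Choosing the solution of least $L^2$ norm makes the dependence on $\eta$ measurable. □

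Call row $i$ *regular for* $U\subset[n]$ if

$$|A_i(U)|\le n^{3/5},\qquad |A_{ii}(U)-|U||\le n^{3/4},\qquad \max_{j<i}|A_{ij}(U)|\le n^{3/4}.$$

Fix a nonrandom $I\subset[n]$, equal to $[n]$ unless stated otherwise. Let $\mathcal F_i$ be generated by the $x_{jl}$ with $j\le i$ and $l\in I$. Let $\Omega_i\in\mathcal F_i$ be the event that

- $A_{jj}(I)\le2n$ for all $j\le i$;
- for every $U\subset I$, at most $n^{0.95}$ of the first $i$ rows are irregular for $U$.

**Lemma 5.** On $\Omega_{i-1}$, for each $U\subset I$,

$$P(\text{row $i$ is irregular for }U\mid\mathcal F_{i-1})\le e^{-n^{0.1}}.$$

Furthermore, $P(\Omega_p)\to1$.

*Proof.* The first bound follows from Bernstein's inequality and uses only $A_{jj}(I)\le2n$ for $j<i$. By (B), these norm bounds hold for all rows with high probability. By successive conditioning, the probability that they hold and that some $U$ has more than $n^{0.95}$ irregular rows is at most $2^n2^pe^{-n^{1.05}}$. □

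In Lemma 6 and Propositions 2 and 3, $z$ is a level satisfying

$$z\asymp\sqrt{\log n},\qquad q:=q(z)=O(1/n).\tag{4}$$

Let $\nu_i(S)$ be the number of rows $j<i$ that are regular for $S$ and satisfy $|Z_{ij}(S)|>z$. The next lemma is proved at the end of the section.

**Lemma 6.** Fix an integer $r\ge1$ and $\eta\in(0,1)$. On $\Omega_{i-1}$, uniformly in $i$ and in $S,S'\subset I$ with $|S|=|S'|=m\ge n/\log^2n$,

$$E\left[\binom{\nu_i(S)}r\,\middle|\,\mathcal F_{i-1}\right]=\frac{((i-1)q)^r}{r!}+O(n^{-a/2}).\tag{5}$$

If $|S\cap S'|\le(1-\eta)m$, then also

$$\operatorname{Cov}\left(\binom{\nu_i(S)}r,\binom{\nu_i(S')}r\,\middle|\,\mathcal F_{i-1}\right)\le Cn^{-\min(a,\eta)/2}.\tag{6}$$

To *thin* a set $B$ by $f:\mathbb R^p\to[0,1]$ means to put each $l\in B$ into a deleted set $D$ with probability $f(\mathbf x_l)$, independently. Expectations involving $f$ are taken over a fresh copy of $\mathbf x$. From now on, $N=\lfloor n/\log^6n\rfloor$.

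**Proposition 1.** Let $B,B'$ be disjoint nonrandom sets with $|B|=N$ and $|B'|\le N$. Let $S_0\subset[n]\setminus(B\cup B')$ and $f$ be independent of the observations in $B\cup B'$. Suppose that $|S_0|\asymp n$, $0<v\le\log n$, and $\log^{-6}n\le\varrho=o(1)$. Suppose also that, uniformly in the indices,

$$A_i(S_0)=O(n^{3/5}),\qquad A_{ii}(S_0)=|S_0|(1+O(\varrho)),$$

$$NE[fx_ix_j]=\sqrt{|S_0|}\,\xi_{ij}(S_0,v)+O\Big(\frac{\sqrt n}{\log^2n}\Big),\qquad NE[fx_i]=O(\sqrt n).\tag{7}$$

Thin $B$ by $f$. With high probability, for every initial segment $B''$ of $B'$, the set $S=S_0\cup(B\setminus D)\cup B''$ satisfies

$$\sqrt{|S|}\,M(S)\le v+O(\varrho v+\log^{-2}n).$$

**Proposition 2.** Fix $\eta\in(0,1)$ and assume (4). Uniformly over nonrandom $S$ with $|S|\ge n/\log^2n$,

$$P\big(\Omega_p,\ \sqrt{|S|}\,M(S)\le z\big)\le\exp\left\{-(1-\eta)\binom p2q+O(n^{1-a/2})\right\}.$$

**Proposition 3.** Assume (4). Let $|I|\sim n$, $m/n\to\theta\in(0,1)$, and $\binom p2q/n\to\Lambda<H(\theta)$. There is $\delta>0$ such that, with high probability, some $\mathcal F_p$-measurable $m$-subset $S_0$ of $I$ has all rows regular and satisfies $\|\xi(S_0,z)\|^2\le n^{1-\delta}$.

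*Proof of Proposition 1.* Condition on $S_0$, $f$ and the observations outside $B\cup B'$. By (B), simultaneously for all pairs and initial segments,

$$A_{ij}(S)=A_{ij}(S_0)-NE[fx_ix_j]+O(\sqrt N\log n).$$

Hence $|Z_{ij}(S)|\le v+O(\log^{-2}n)$. Similarly, $A_i(S)=O(n^{3/5})$. Finally,

$$0\le A_{ii}(S)-A_{ii}(S_0)\le A_{ii}(B\cup B')\le3N.$$

Now (2) gives $\sqrt{|S|}\,|\omega_{ij}(S)|\le v+O(\log^{-2}n)$ and $\omega_{ii}(S)=1+O(\varrho)$. This proves the claim for both statistics. □

*Proof of Proposition 2.* Suppose that $\sqrt{|S|}\,M(S)\le z$. By (2), any two rows regular for $S$ satisfy $|Z_{ij}(S)|\le z+n^{-1/5}$. Define $\nu_i$ at this slightly higher level, which changes $q$ by a factor $1+O(n^{-1/6})$. The event in the proposition is contained in $\bigcap_i\mathcal E_i$, where

$$\mathcal E_i=\Omega_{i-1}\cap\big(\{\text{row $i$ is irregular for }S\}\cup\{\nu_i(S)=0\}\big)\in\mathcal F_i.$$

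For even $d$, Bonferroni's inequality gives

$$\mathbf 1\{\nu_i=0\}\le\sum_{r=0}^d(-1)^r\binom{\nu_i}r.$$

The numbers $t=(i-1)q$ are bounded. For a sufficiently large fixed $d$, we therefore have $\sum_{r\le d}(-t)^r/r!\le e^{-(1-\eta)t}$. By Lemma 5 and (5),

$$P(\mathcal E_i\mid\mathcal F_{i-1})\le\exp\{-(1-\eta)(i-1)q+O(n^{-a/2})\}.$$

Multiplying over $i$ completes the proof. □

*Proof of Proposition 3.* Put $\gamma=(H(\theta)-\Lambda)/2$. Choose $\eta\in(0,1/2)$ such that $2y\eta<\gamma/2$ and $2H(\eta)<\gamma/2$, and put $\delta_1=\min(a,\eta)/2$. We construct decreasing $\mathcal F_i$-measurable families $\Sigma_i$, starting from the family $\Sigma_0$ of all $m$-subsets of $I$.

At step $i$, call $S\in\Sigma_{i-1}$ *admissible* if row $i$ is regular for $S$ and

$$\nu_i(S)\le n^{\delta_1/4},\qquad \max_{j<i}|Z_{ij}(S)|\le\log n.$$

On $\Omega_{i-1}$, a given $S$ is inadmissible with conditional probability at most $n^{-3}$. This follows from Lemma 5, (B), and (5) with a large fixed $r$. Abandon the construction if $\Omega_{i-1}$ fails or if more than a fraction $1/n$ of $\Sigma_{i-1}$ is inadmissible. By Markov's inequality and Lemma 5, with high probability it is never abandoned.

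Call step $i$ *good* if at least a fraction $e^{-(i-1)q-\eta}$ of $\Sigma_{i-1}$ has $\nu_i(S)=0$. At a good step, retain the admissible sets with $\nu_i(S)=0$. At any other step, retain all admissible sets. In both cases,

$$|\Sigma_i|\ge e^{-(i-1)q-2\eta}|\Sigma_{i-1}|.$$

Thus, as long as the construction continues,

$$|\Sigma_i|\ge\exp\{n(H(\theta)-\Lambda-2y\eta-o(1))\}\ge e^{\gamma n}.$$

For a given $S$, at most $e^{2nH(\eta)}\le e^{\gamma n/2}$ sets $S'$ satisfy $|S\cap S'|>(1-\eta)m$. By (6) and the moment bounds from (5), the average of $\binom{\nu_i(S)}r$ over $\Sigma_{i-1}$ has conditional variance $O(n^{-\delta_1})$.

For odd $d$, the fraction of sets with $\nu_i(S)=0$ is at least the average of $\sum_{r\le d}(-1)^r\binom{\nu_i(S)}r$. If $d$ is large and fixed, (5) shows that the conditional mean of this average is at least $e^{-(i-1)q-\eta/2}$. By Chebyshev's inequality, a step fails to be good with conditional probability $O(n^{-\delta_1})$. With high probability, there are at most $n^{1-\delta_1/2}$ such steps.

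Take the first member $S_0$ of $\Sigma_p$. All rows are regular for it, so $\nu_i(S_0)$ counts every violation involving row $i$ and an earlier row. Consequently,

$$\|\xi(S_0,z)\|^2\le n^{1-\delta_1/2}\,n^{\delta_1/4}\log^2n\le n^{1-\delta_1/5}.\qquad\square$$

*Proof of Theorem 1.* Fix $\varepsilon\in(0,1/2)$.

*Upper bound.* Fix $B$ of size $N$. Put $S_0=[n]\setminus B$, $v=u-1/\log n$, and $\xi=\xi(S_0,v)$. Condition on the observations in $S_0$. By (B) and Lemma 3(b), we may assume the conclusions of that lemma and the hypotheses on $S_0$ in Proposition 1, with $\varrho=\log^{-6}n$.

For any $f$ satisfying (7), Proposition 1 with $B'=\varnothing$ then gives, with high probability,

$$\sqrt n\,M([n]\setminus D)\le v+O(\log^{-2}n)<u.\tag{8}$$

It remains to construct such an $f$ with small mean. Set

$$\lambda=(1-\varepsilon)\lambda_*,\qquad w=\frac{\lambda\xi}{\|\xi\|},\qquad \kappa=\frac{\sqrt{|S_0|}\,\|\xi\|}{\lambda N},\qquad w_*=\max_e|w_e|.$$

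Then

$$N\kappa w=\sqrt{|S_0|}\,\xi,\qquad w_*\le n^{-\mu/2+o(1)},\qquad \kappa=e^{-(1+o(1))\lambda_*^2/2}.$$

Let $x_i'=x_i\mathbf 1\{|x_i|\le n^{\mu/8}\}$ and $\tilde x_i=(x_i'-Ex_i')/E[(x_i')^2]$. These variables satisfy

$$E\tilde x_i=0,\qquad E[x_i\tilde x_i]=1,\qquad E\tilde x_i^2=1+o(1),\qquad|\tilde x_i|\le2n^{\mu/8}.$$

Define

$$\Pi=\prod_{i<j}(1+w_{ij}\tilde x_i\tilde x_j),\qquad f=\min(1,\kappa\Pi).$$

Every factor of $\Pi$ is $1+o(1)$, uniformly, so $f$ takes values in $[0,1]$.

Expand $\Pi$ over subforests of the support of $w$. Every nonempty forest has at least two leaves, so $E\Pi=1$ and $E[x_i\Pi]=0$. In $E[x_ix_j\Pi]$, only the path from $i$ to $j$ can contribute. Hence

$$E[x_ix_j\Pi]=w_{ij}+O(w_*^2).$$

Since $N\kappa w_*\le\sqrt n\log n$, the function $\kappa\Pi$ satisfies (7).

We next bound the effect of subtracting $g=(\kappa\Pi-1)_+$. Given $i,j$, write $\Pi=\Pi'R$, where $R$ collects the factors from the components containing $i$ or $j$. Then $\Pi'$ is independent of $(x_i,x_j,R)$. Also $R=1+o(1)$ uniformly, and $\|R-1\|_2=O(w_*)$. We have

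$$|g-(\kappa\Pi'-1)_+|\le\kappa\Pi'\,|R-1|\,\mathbf 1\{\kappa\Pi'>1/2\}.$$

It follows that

$$|E[x_ix_jg]|+|E[x_ig]|\le C\kappa w_*E[\Pi';\kappa\Pi'>1/2]\le C\kappa w_*(2\kappa)^\varepsilon E(\Pi')^{1+\varepsilon}.$$

The product over a component $\mathcal C$ is uniformly $1+o(1)$, has mean one, and has variance $(1+o(1))\sum_{e\in\mathcal C}w_e^2$. Taylor's formula and independence of the components give

$$E(\Pi')^{1+\varepsilon}\le\exp\{(1+o(1))\varepsilon(1+\varepsilon)\lambda^2/2\}.$$

Because $(1+\varepsilon)(1-\varepsilon)^2<1$, we obtain $(2\kappa)^\varepsilon E(\Pi')^{1+\varepsilon}\le n^{-\delta}$ for some $\delta>0$. Thus $f$ satisfies (7).

Finally, $|D|$ is conditionally binomial, with mean at most $N\kappa\sim k_n/(1-\varepsilon)$. Together with (8), this proves the upper bound.

*Lower bound.* The additional hypothesis is equivalent to

$$\mu(s-2)>1-\mu.\tag{9}$$

Now put $v=u+1/\log n$, $Z_e=Z_e([n])$ and $\xi=\xi([n],v)$. With high probability, the conclusions of Lemma 3(b) hold, together with

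$$A_{ii}([n])\le n+n^{3/4},\qquad|A_i([n])|\le\sqrt n\log n,\qquad\|X\|^2\le n\log n.$$

Suppose that $|D|\le(1-\varepsilon)k_n$ and that $S=[n]\setminus D$ satisfies $M(S)\le u/\sqrt n$. Since $|S|\omega_{ii}(S)\le A_{ii}([n])$, for either statistic we have

$$|S|\,|\omega_{ij}(S)|\le\sqrt n\,u(1+O(n^{-1/4})).$$

Also $|A_i(D)|\le\sqrt{2nk_n}$, so (2) gives

$$|S|\omega_{ij}(S)=\sqrt n\,Z_{ij}-A_{ij}(D)-\frac{A_i(D)A_j(D)}{|S|}+O(\sqrt{k_n}\log n).$$

Consequently,

$$\left|Z_{ij}-\frac1{\sqrt n}\Big(A_{ij}(D)+\frac{A_i(D)A_j(D)}{|S|}\Big)\right|\le v.$$

Write $Q_\xi(\mathbf t)=\sum_{i<j}\xi_{ij}t_it_j$. Multiply the last inequality by $|\xi_{ij}|$, sum, and use $\xi_eZ_e-v|\xi_e|=\xi_e^2$. This yields

$$\sqrt n\,\|\xi\|^2\le\sum_{l\in D}Q_\xi(\mathbf x_l)+\frac1{|S|}Q_\xi\Big(\sum_{l\in D}\mathbf x_l\Big).\tag{10}$$

The degree bound gives $|Q_\xi(\mathbf t)|\le C_0\|\mathbf t\|^2\log n$. The last term of (10) is therefore $O(k_n\log^2n)=o(\sqrt n\,V)$.

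To handle the dependence between $\xi$ and $\mathbf x_l$, let $\xi^l$ be the vector of excesses over $v$ of

$$Z_{ij}^l=Z_{ij}-x_{il}x_{jl}/\sqrt n.$$

Both $\xi$ and $\xi^l$ are supported on $\mathcal G_l=\{e:|Z_e^l|>u-1\}$. Let $\mathcal E_l$ be the event that $\mathcal G_l$ has at most $\ell_n$ edges, its components have at most $C_0$ vertices, and

$$\max_e|\xi_e^l|\le2\log n,\qquad\|\xi^l\|^2\le(1+\varepsilon)V.$$

This event is independent of $\mathbf x_l$. Since $|Z_e-Z_e^l|\le4n^{-2a}$, Lemma 3(b) shows that all the $\mathcal E_l$ hold simultaneously with high probability. Moreover,

$$|Q_\xi(\mathbf x_l)-Q_{\xi^l}(\mathbf x_l)|\le R_l:=\frac1{\sqrt n}\sum_{(i,j)\in\mathcal G_l}x_{il}^2x_{jl}^2,\qquad E[R_l^2;\mathcal E_l]\le\frac{C\ell_n^2}n.$$

By the Cauchy–Schwarz inequality, uniformly in $D$,

$$\sum_{l\in D}R_l=O_P(\sqrt{k_n}\,\ell_n)=o_P(\sqrt n\,V).\tag{11}$$

Condition on all observations except $\mathbf x_l$, and suppose that $\mathcal E_l$ holds. Then $Q_l=Q_{\xi^l}(\mathbf x_l)/\sqrt V$ is a sum of independent centered variables $Y_{\mathcal C}$, one for each component. They satisfy

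$$\sum_{\mathcal C}EY_{\mathcal C}^2\le1+\varepsilon,\qquad\sum_{\mathcal C}E|Y_{\mathcal C}|^s\le n^{-\mu(s-2)/2+o(1)}.$$

For $Y_{\mathcal C}'=\min(Y_{\mathcal C},1/\log n)$, we obtain

$$E\sum_{\mathcal C}(Y_{\mathcal C}-Y'_{\mathcal C})\le n^{-\mu(s-2)/2+o(1)},\qquad Ee^{\lambda_*\sum Y'_{\mathcal C}}\le e^{(1+\varepsilon+o(1))\lambda_*^2/2}.$$

Put $h=(1+\varepsilon)\lambda_*$. Using $t_+\le e^{\lambda_*t}$, (3) and (9), we conclude that

$$E(Q_l-h)_+\le n^{-(1+\varepsilon)(1-\mu)/2+o(1)}+n^{-\mu(s-2)/2+o(1)}=o(k_n/n).$$

Thus, uniformly in $D$,

$$\sum_{l\in D}Q_l\le|D|h+\sum_{l=1}^n(Q_l-h)_+\le(1-\varepsilon^2)k_n\lambda_*+o_P(k_n).$$

With (3), (10) and (11), this gives $1\le1-\varepsilon^2+o_P(1)$. Hence, with high probability, no such $D$ exists. □

*Proof of Theorem 2.* Here $\mu<1/(s-1)$. Choose $\beta$ and $\gamma$ with

$$s<\beta<1+\frac1\mu,\qquad\frac\mu2<\gamma<\frac1{2(\beta-1)}.$$

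Take a continuous symmetric law of variance one with $P(|x|>t)\asymp t^{-\beta}$ as $t\to\infty$. Put $t=n^\gamma$. Since $t=o(b)$, our preliminary truncation preserves symmetry and the order of the tail at $t$.

Use the set $S_0$ and the vector $\xi$ from the upper bound in Theorem 1. For $e=(i,j)$ with $\xi_e\ne0$, let

$$f_e=\mathbf 1\{|x_i|>t,\ \xi_ex_ix_j>0\},\qquad\sigma=\tfrac12E[|x|;|x|>t]\,E|x|\asymp t^{1-\beta}.$$

By symmetry, $E[f_ex_ix_j]=\sigma\operatorname{sgn}\xi_e$, and $f_e$ is orthogonal to all other pair products and all single coordinates. Therefore

$$f_0=\sum_e\frac{\sqrt{|S_0|}\,|\xi_e|}{N\sigma}f_e$$

satisfies (7) with no error.

Its coefficients are at most $n^{-\delta_1}$ for some $\delta_1>0$. Thus $f_0>1$ requires at least $n^{\delta_1}/C_0$ vertices in the support of $\xi$ to have $|x_i|>t$. These events are independent, and their expected number is at most $n^{\mu-\gamma\beta+o(1)}=o(1)$. So $P(f_0>1)$ is smaller than every power of $n^{-1}$. Since $f_0$ and the coordinates are polynomially bounded, $f=\min(1,f_0)$ also satisfies (7).

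Now (8) applies, and

$$NEf\le n^{1/2+\mu-\gamma+o(1)}.$$

As $\gamma>\mu/2$, Markov's inequality and (3) finish the proof. □

*Proof of Theorem 3.* For fixed $t$, define $z>0$ by $z^2=2\log n-\log\log n+t$. Then

$$\frac1n\binom p2q(z)\to\Lambda(t)=\frac{y^2e^{-t/2}}{2\sqrt\pi}.$$

The claimed limit is the solution $t_*$ of $\Lambda(t_*)=H(\theta)$.

If $t<t_*$, apply Proposition 2 with small $\eta$ and sum over the $e^{nH(\theta)+o(n)}$ subsets of size $m$. By Lemma 5, with high probability $\sqrt m\,M(S)>z$ for all of them.

If $t>t_*$, fix disjoint sets $B,B'$ of size $N$. Apply Proposition 3 to $I=[n]\setminus(B\cup B')$, with subset size $m-N$. The resulting $S_0$ satisfies

$$\sqrt{|S_0|}\,\|\xi(S_0,z)\|/N\to0.$$

Lemma 4 therefore supplies an $f$ satisfying (7) at level $z$. In Proposition 1, take $|B''|=|D|$ and $\varrho=\log^{-6}n$. Then $|S|=m$ and $mM(S)^2\le z^2+o(1)$ with high probability. □

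*Proof of Theorem 4.*

*Lower bound.* If $m=|S|<n/\log^2n$, Welch's inequality [19] for $p$ unit vectors in $\mathbb R^m$ gives

$$L(S)^2\ge\frac{p-m}{m(p-1)}\ge\frac{\log^2n}{2n}.$$

For larger $m$, put

$$k'=\max(n-m,\ n/\log n),\qquad h_m=k'\log(en/k').$$

Then $\binom nm\le e^{h_m}$ and $n/\log n\le h_m\le n$. Define $z_m$ by $\binom p2q(z_m)=4h_m$. Proposition 2 with $\eta=1/2$ and a union bound show that, with high probability, $mL(S)^2>z_m^2$ for all these $m$ and all $S$ of size $m$.

Write $\kappa=k'\log n/n\ge1$. Since $h_m\le2\kappa n\log\log n/\log n$,

$$z_m^2=2\log(n^2/h_m)-\log\log n+O(1)\ge2\log n+\log\log n-2\log\log\log n-2\log\kappa-O(1).$$

Also $z_m^2\ge\log n$, and therefore

$$nL(S)^2>z_m^2\Big(1+\frac{n-m}n\Big)\ge z_m^2+\kappa-1.$$

The lower bound follows from $\kappa\ge2\log\kappa$.

*Upper bound.* Fix $\varepsilon\in(0,1)$ and disjoint sets $B_1,B$ of sizes $N_1=\lfloor n/\log n\rfloor$ and $N$. Let $S_*$ contain the remaining $n_*$ observations. Define

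$$v^2=2\log n+(1+\varepsilon)\log\log n,\qquad\xi=\xi(S_*,v).$$

By Lemma 3(a) and (B),

$$E\|\xi\|^2=O(n^2e^{-v^2/2}v^{-3})=o(n/\log^2n).$$

Hence the event $\mathcal E=\{\sqrt{n_*}\|\xi\|\le c_0N_1\}$ has high probability. On this event, thin $B_1$ by the function from Lemma 4 with $\eta=\sqrt{n_*}\,\xi/N_1$. Let $S_0$ consist of $S_*$ and the retained observations. Then

$$|Z_e(S_0)|\le\min(|Z_e(S_*)|,v)+|\zeta_e|.$$

Given the observations in $S_*$, the variable $\zeta_e$ is a sum of independent centered terms bounded by $O(n^{-2a})$, with total variance at most $N_1/n_*$.

Take $t=13v/\varepsilon$. Conditionally,

$$Ee^{t|\zeta_e|}\le2e^{t^2N_1/n_*}=O(1).$$

Lemma 3(a) also gives

$$Ee^{t(\min(|Z_e(S_*)|,v)-v)}\le e^{-tv}+2\int_0^vte^{t(z-v)-z^2/2}\,dz\le e^{-tv}+\frac{2t}{t-v}e^{-v^2/2}=O(1/n).$$

Put $v'=v+\varepsilon(\log\log n)/v$. Since $z_+^2\le e^{tz}$,

$$E\big[\|\xi(S_0,v')\|^2;\mathcal E\big]=O(ne^{-t(v'-v)})=O(n/\log^{13}n).$$

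Thus $\sqrt n\,\|\xi(S_0,v')\|=o_P(N)$, and Lemma 4 gives a second function satisfying (7), now at level $v'$.

By (B), with high probability $A_i(S_0)=O(\sqrt n\log n)$ and $A_{ii}(S_0)=|S_0|+O(N_1)$. Apply Proposition 1 to $B$ with $\varrho=1/\log n$. It yields a set $S$ with $|S|\ge n-2N_1$ and

$$nL(S)^2\le(v')^2+O(1)=2\log n+(1+3\varepsilon)\log\log n+O(1).$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

*Proof of Lemma 6.* Condition on $\mathcal F_{i-1}$. For (5), let $J$ be the set of earlier rows regular for $S$. For (6), let it be the set of earlier rows regular for each of $S$, $S'$ and $S\cap S'$. In both cases, $|J|\ge i-1-3n^{0.95}$.

For $r$-subsets $F,F'\subset J$, consider

$$W=\big((Z_{ij}(S))_{j\in F},\ (Z_{ij}(S'))_{j\in F'}\big),$$

omitting the second block when proving (5). This is a sum of independent centered vectors of norm $O(n^{-2a}\log n)$. By regularity, its covariance is within $O(n^{-1/5})$ of that of

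$$W^*=\big((G_j)_{j\in F},(G_j')_{j\in F'}\big).$$

Here the pairs $(G_j,G_j')$ are independent over $j$, with standard normal marginals and correlation $\tau=|S\cap S'|/m$.

The square roots of the two covariance matrices differ by $O(n^{-1/10})$. Lemma 1 therefore gives a coupling with $\|W-W^*\|\le2n^{-a}$, except with probability $O(e^{-n^{a/2}})$. Moreover, $q(z\pm2n^{-a})=q\,(1+O(n^{-a/2}))$. Summing the probability that all coordinates of the first block exceed $z$ in absolute value over all $F$ proves (5). In particular, all fixed moments of $\nu_i(S)$ are bounded.

For (6), first restrict both counts to $J$. One of them changes with probability $O(n^{0.95}q)=O(n^{-1/20})$. By the moment bounds and the Cauchy–Schwarz inequality, the mixed moment changes by $O(n^{-1/40})$.

Put $z'=z-2n^{-a}$. Condition (4) implies $(z')^2\ge(2-o(1))\log n$. Since $\tau\le1-\eta$,

$$P(|G_j|>z',|G_j'|>z')\le4e^{-(z')^2/(1+\tau)}=O(n^{-1-\eta/2}).$$

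There are $O(n^{2r-k})$ pairs $(F,F')$ with $|F\cap F'|=k$. For $k\ge1$, their total contribution to the mixed moment is

$$O\big(n^{2r-k}\,q^{2r-2k}\,n^{-k(1+\eta/2)}\big)+O(n^{2r}e^{-n^{a/2}})=O(n^{-k\eta/2}).$$

Disjoint pairs contribute at most $((i-1)q)^{2r}/(r!)^2+O(n^{-a/2})$. Subtracting the product of the means given by (5), and recalling that $a\le1/20$, proves (6). □
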